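# A Short Proof of Egudo's Duality Theorems for Multiobjective Programs

Claude

*Autonomous unpublished manuscript*

Egudo's strong duality theorem for differentiable multiobjective programs is proved from first principles, for both the Wolfe and the Mond–Weir dual. It states that an efficient solution satisfying a constraint qualification extends to a dual feasible point, which is efficient for the dual whenever weak duality holds. The multipliers are obtained by minimizing one sum of exponentials. The accompanying weak duality theorems, under convexity, $\rho$-convexity, or pseudoconvexity and quasiconvexity, with Egudo's positivity or strictness conditions, are also proved.

## 1. Introduction and Preliminaries

This note gives a short, self-contained proof of the duality relations found by Egudo [6] between the program

$$\text{(VOP)}\qquad \text{Minimize } f(x)\quad\text{subject to } g(x)\leqq 0$$

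and the following two duals.

*Wolfe vector dual* [19]:

$$\text{(WVD)}\qquad \text{Maximize } f(u)+y^tg(u)\mathbf 1$$

subject to

$$\sum_{i=1}^p\tau_i\nabla f_i(u)+\sum_{j=1}^m y_j\nabla g_j(u)=0,\tag{1}$$

$$y\geqq0,\qquad \tau\geqq0,\qquad \sum_{i=1}^p\tau_i=1.\tag{2}$$

*Mond–Weir vector dual* [13]:

$$\text{(DVOP)}\qquad \text{Maximize } f(u)$$

subject to (1), (2), and

$$y^tg(u)\geqq0.\tag{3}$$

Here $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable, $\mathbf 1=(1,\dots,1)^t$, and vector inequalities are componentwise. We write $a\prec b$ when $a\leqq b$ and $a\ne b$. For $\tau\geqq0$,

$$a\prec b\quad\text{implies}\quad \tau^ta\leqq\tau^tb,\ \text{ strictly if }\tau>0.\tag{4}$$

**Definition 1.** A feasible point $x^0$ of (VOP) is *efficient* if no feasible $x$ has $f(x)\prec f(x^0)$. For the duals the order is reversed. *Weak duality* holds between (VOP) and a dual if $f(x)\prec b$ never occurs with $x$ feasible for (VOP) and $b$ the objective vector of a dual feasible point.

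Given a feasible $x^0$, the program $P_k$ minimizes $f_k$ over

$$X_k=\{x: g(x)\leqq0,\ f_i(x)\leqq f_i(x^0)\text{ for all } i\ne k\}.$$

Its tangent cone $T_k$ consists of the limits of sequences $(x^\nu-x^0)/\theta_\nu$ with $x^\nu\in X_k$ and $\theta_\nu\downarrow0$. Put $a_i=\nabla f_i(x^0)$ for $i=1,\dots,p$, and $a_{p+j}=\nabla g_j(x^0)$ for each $j$ with $g_j(x^0)=0$. Let $I$ be the set of all these indices.

**Definition 2.** The point $x^0$ satisfies the *qualification* $(Q_k)$ if every $d$ with $a_i^td\leqq0$ for all $i\in I$ lies in the closed convex hull of $T_k$.

This is Maeda's form [11] of Guignard's condition [7], imposed for a single $k$. Egudo assumes one of the constraint qualifications of [10, 12] for $P_k$. Each of these implies $(Q_k)$, as Remark 1 verifies.

The main result of [6] is strong duality (Theorems 3 and 6 there, Theorems 2 and 5 here). It has been extended to invex [9], fractional [14], and nondifferentiable [1] programs. Egudo derives it from a characterization of efficiency by Chankong and Haimes [4] and from the Kuhn–Tucker theorem, which rests in turn on a theorem of the alternative. That last step holds the difficulty: for $p=1$ and linear data, strong duality already contains Farkas' lemma. Short proofs of that lemma transform the system inductively and then recombine the multipliers [2, 17], convert a minimal infeasible system into equations [5], or show that a finitely generated cone is closed and then project onto it [8].

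The proof below needs no induction, elimination, closedness of cones, or separation, and it assumes no optimality theorem beyond the vanishing of the gradient at a minimum. Objectives and constraints are treated alike, and one formula supplies the multipliers for both duals and for every qualified $k$ at once. The work is done in the proof of the following lemma, whose statement is due to Tucker [17].

**Lemma 1.** *For any finite family $a_i\in\mathbb R^n$, $i\in I$, there are $d\in\mathbb R^n$ and numbers $\lambda_i\geqq0$ such that*

$$a_i^td\leqq0\ \text{ for all } i,\qquad \sum_{i\in I}\lambda_ia_i=0,\qquad \lambda_i>0\ \text{ whenever } a_i^td=0.\tag{5}$$

*Proof.* Among the vectors $d$ with $a_i^td\leqq0$ for all $i$, choose one for which $S=\{i:a_i^td=0\}$ has the fewest elements. Let $V$ be the span of the $a_i$ with $i\in S$.

Every nonzero $h\in V$ has $a_i^th>0$ for some $i\in S$. Otherwise these products would be nonpositive and, since $h\in V$, not all zero, so $d+\varepsilon h$ would be a better choice than $d$ for small $\varepsilon>0$. By compactness of the unit sphere of $V$, there is therefore $c>0$ with

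$$\Phi(h):=\sum_{i\in S}\exp(a_i^th)\geqq\exp(c\|h\|)\qquad\text{for all nonzero } h\in V.$$

Hence $\Phi$ attains its minimum over $V$ at some $h^0$ (trivially so if $V=\{0\}$). The gradient $\sum_{i\in S}\exp(a_i^th^0)\,a_i$ is orthogonal to $V$ and belongs to $V$, so it is zero. Take

$$\lambda_i=\exp(a_i^th^0)\ \text{ for } i\in S,\qquad \lambda_i=0\ \text{ for } i\notin S.\qquad\blacksquare$$

Both devices in this proof have precedents. Exponentials are minimized to prove Gordan's theorem in [3, Section 2.2]. Rogers [15] obtains equivalent martingale measures by such an optimization, which on a finite state space amounts to Stiemke's theorem. An extremal support is used by von Stengel [16, Section 7], following Adler, to deduce Tucker's theorem from Gordan's. There the choice is made among multipliers and is followed by an elimination of variables. Choosing among directions, as above, leaves nothing to eliminate. Our contribution is the combination of these devices into a direct proof of Egudo's theorem. The weak duality arguments condense those of [6, 13, 19], with one step added in Theorem 3(a).

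*Remark 1.* We check that the classical qualifications for $P_k$ imply $(Q_k)$. Let $a_i^td\leqq0$ for all $i\in I$. The Kuhn–Tucker qualification gives an arc in $X_k$ leaving $x^0$ in the direction $d$, so $d\in T_k$.

For the others, let $c_i$, $i\in I\setminus\{k\}$, be the active constraint functions of $P_k$, so that $c_i(x^0)=0$ and $\nabla c_i(x^0)=a_i$. Each qualification provides a $z$ with $a_i^tz\leqq0$ for $i\ne k$, strictly unless $-c_i$ is pseudoconvex at $x^0$ (Definition 4):

- The Arrow–Hurwicz–Uzawa conditions postulate such a $z$, and the reverse convex conditions allow $z=0$.
- Slater's condition and its weak form give $z=\bar x-x^0$, where $\bar x$ is the Slater point. The strict qualification yields a Slater point as a midpoint.
- Karlin's condition says that the constraints are convex and that no nontrivial nonnegative combination of them is nonnegative everywhere. Apply Lemma 1 to the $a_i$ with $i\neq k$. The convex function $\sum\lambda_ic_i$ vanishes together with its gradient at $x^0$, so it is nonnegative. Thus $\lambda=0$, and the direction given by the lemma serves as $z$.

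For each $\varepsilon>0$ we then have $x^0+\theta(d+\varepsilon z)\in X_k$ for all small $\theta>0$. Hence $d+\varepsilon z\in T_k$, and $d$ lies in the closure of $T_k$.

## 2. Wolfe Vector Duality

We begin with weak duality, where a single argument covers Theorems 1 and 2 of [6].

**Definition 3** [18]. For real $\rho$, a differentiable function $\varphi$ is *$\rho$-convex* if

$$\varphi(x)-\varphi(u)\geqq(x-u)^t\nabla\varphi(u)+\rho\|x-u\|^2\qquad\text{for all } x,u\in\mathbb R^n.\tag{6}$$

Convexity is the case $\rho=0$.

**Theorem 1** (Weak Duality). *Let $x$ be feasible for (VOP), let $(u,\tau,y)$ be feasible for (WVD), and put $L=\tau^tf+y^tg$. Suppose that one of the following holds:*

(a) *all $f_i$ and $g_j$ are convex, and either $\tau>0$ or $L$ is strictly convex at $u$;*

(b) *each $f_i$ is $\rho_i$-convex, each $g_j$ is $\sigma_j$-convex, $r=\sum_i\tau_i\rho_i+\sum_jy_j\sigma_j\geqq0$, and either $\tau>0$ or $r>0$.*

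*Then $f(x)\prec f(u)+y^tg(u)\mathbf 1$ is impossible.*

*Proof.* If this relation held, then $y^tg(x)\leqq0$ would give

$$f(x)+y^tg(x)\mathbf 1\prec f(u)+y^tg(u)\mathbf 1.$$

So $x\ne u$, and by (2) and (4),

$$L(x)\leqq L(u),\quad\text{strictly if }\tau>0.\tag{7}$$

Set $r=0$ in case (a). Since $\nabla L(u)=0$, adding the inequalities (6) with weights $\tau_i$ and $y_j$ gives

$$L(z)\geqq L(u)+r\|z-u\|^2\qquad\text{for all } z.$$

If $\tau>0$ or $r>0$, the choice $z=x$ contradicts (7). If $L$ is strictly convex at $u$, the choice $z=(x+u)/2$ gives $L(u)\leqq L(z)<(L(x)+L(u))/2$, which also contradicts (7). $\blacksquare$

**Corollary 1.** *Suppose that weak duality holds between (VOP) and (WVD). If $x^0$ and $(x^0,\tau^0,y^0)$ are feasible for these programs and $y^{0t}g(x^0)=0$, then both are efficient.*

*Proof.* Both points have objective vector $f(x^0)$. A feasible point of either program that improved on this vector would violate weak duality when paired with the given point of the other. $\blacksquare$

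**Theorem 2** (Strong Duality). *Let $x^0$ be efficient for (VOP) and satisfy $(Q_k)$ for at least one $k$. Then there is a feasible point $(x^0,\tau^0,y^0)$ of (WVD) with $y^{0t}g(x^0)=0$, and with $\tau^0_k>0$ for every $k$ for which $(Q_k)$ holds. If weak duality holds between (VOP) and (WVD), this point is efficient for (WVD).*

*Proof.* Apply Lemma 1 to the gradients $a_i$, $i\in I$, to obtain $d$ and $\lambda$. Let $k$ be any index for which $(Q_k)$ holds. Efficiency gives $f_k(x)\geqq f_k(x^0)$ on $X_k$, since otherwise $f(x)\prec f(x^0)$. Hence each $w=\lim(x^\nu-x^0)/\theta_\nu$ in $T_k$ satisfies

$$a_k^tw=\lim\frac{f_k(x^\nu)-f_k(x^0)}{\theta_\nu}\geqq0.$$

This linear inequality passes to the closed convex hull of $T_k$, which contains $d$. By (5), $a_k^td=0$ and so $\lambda_k>0$.

We may therefore scale $\lambda$ so that $\lambda_1+\dots+\lambda_p=1$. Put $\tau_i^0=\lambda_i$ for $i=1,\dots,p$. Put $y_j^0=\lambda_{p+j}$ if $g_j(x^0)=0$, and $y_j^0=0$ otherwise. Then (1) and (2) hold at $x^0$, and $y^{0t}g(x^0)=0$. Corollary 1 gives the last assertion. $\blacksquare$

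When $(Q_k)$ holds for all $k$, the same proof gives $\tau^0>0$, which is Maeda's multiplier rule [11].

## 3. Mond–Weir Vector Duality

Theorems 3, 4, and 5 below cover Theorems 4, 5, and 6 of [6], respectively. Only the first requires a separate argument.

**Definition 4.** A differentiable function $\varphi$ is *pseudoconvex at $u$* if, for all $x\in\mathbb R^n$, $\varphi(x)<\varphi(u)$ implies $(x-u)^t\nabla\varphi(u)<0$. It is *strictly pseudoconvex at $u$* if the same conclusion follows from $\varphi(x)\leqq\varphi(u)$ and $x\ne u$. It is *quasiconvex at $u$* if $\varphi(x)\leqq\varphi(u)$ implies $\varphi\leqq\varphi(u)$ on the segment from $u$ to $x$, in which case $(x-u)^t\nabla\varphi(u)\leqq0$.

**Theorem 3** (Weak Duality). *Suppose that, at every feasible point $(u,\tau,y)$ of (DVOP), the function $y^tg$ is quasiconvex at $u$ and at least one of the following holds:*

(a) *$\tau>0$ and each $f_i$ is pseudoconvex at $u$;*

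(b) *$\tau>0$ and $\tau^tf$ is pseudoconvex at $u$;*

(c) *$\tau^tf$ is strictly pseudoconvex at $u$.*

*Then weak duality holds between (VOP) and (DVOP).*

*Proof.* Let $x$ and $(u,\tau,y)$ be feasible with $f(x)\prec f(u)$, so that $x\neq u$. Since $y^tg(x)\leqq0\leqq y^tg(u)$, quasiconvexity and (1) give

$$\sum_{i=1}^p\tau_i(x-u)^t\nabla f_i(u)\geqq0.\tag{8}$$

Under (b) or (c), relation (4) makes this sum negative, a contradiction.

Under (a), an index $i$ with $f_i(x)<f_i(u)$ contributes a negative term to (8). So some $j\ne i$ has $(x-u)^t\nabla f_j(u)>0$. By pseudoconvexity, $f_j(z)\geqq f_j(u)\geqq f_j(x)$ throughout the open half-space $(z-u)^t\nabla f_j(u)>0$, which contains $x$. Thus

$$f_j(x)=f_j(u)\qquad\text{and}\qquad\nabla f_j(x)=0.\tag{9}$$

With $e_j$ the $j$th unit vector, $(x,e_j,0)$ is then feasible for (DVOP). It fails (a) and (b) because the $i$th component of $e_j$ is zero, and it fails (c) by (9). This contradicts the hypothesis. $\blacksquare$

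*Remark 2.* As in [6], the hypotheses are imposed at all dual feasible points. To rule out $f(x)\prec f(u)$ for one given dual point, cases (b) and (c) need them only at that point. The same is true of (a) if the $f_i$ are pseudoconvex everywhere: (9) then makes $x$, and hence $u$, a global minimizer of $f_j$, although $\nabla f_j(u)\neq0$. Condition (a) at a single point is not enough by itself. For $f(x)=(-x,\ x(x-1)^2)$ and $g\equiv-1$, it holds at $(u,\tau,y)=(0,(\tfrac12,\tfrac12),0)$, and yet $f(1)\prec f(0)$.

**Theorem 4** (Weak Duality). *Let $x$ be feasible for (VOP), let $(u,\tau,y)$ be feasible for (DVOP), and suppose that (a) or (b) of Theorem 1 holds. Then $f(x)\prec f(u)$ is impossible.*

*Proof.* The point $(u,\tau,y)$ is also feasible for (WVD), and $f(u)\leqq f(u)+y^tg(u)\mathbf 1$ by (3). Apply Theorem 1. $\blacksquare$

**Corollary 2.** *Suppose that weak duality holds between (VOP) and (DVOP). If $x^0$ and $(x^0,\tau^0,y^0)$ are feasible for these programs, then both are efficient.*

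*Proof.* Both objective vectors equal $f(x^0)$, so the proof of Corollary 1 applies. $\blacksquare$

**Theorem 5** (Strong Duality). *Let $x^0$ be efficient for (VOP) and satisfy $(Q_k)$ for at least one $k$. Then the point $(x^0,\tau^0,y^0)$ of Theorem 2 is feasible for (DVOP). If weak duality holds between (VOP) and (DVOP), it is efficient for (DVOP).*

*Proof.* The equality $y^{0t}g(x^0)=0$ gives (3), and Corollary 2 gives efficiency. $\blacksquare$
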